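# Limits of Convex Regularization in Exponential Family Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual estimator for completing a matrix with exponential family entries minimizes the negative log-likelihood plus a convex regularizer. For an $m\times n$ target of rank $r$, with $m\le n$ and $N$ observations, its known error bounds scale as $(\overline v/\underline v^2)\,rn/N$. Here $\overline v$ and $\underline v$ are the largest and smallest variances that the model allows. We prove a lower bound for every convex regularizer, even one whose weight is tuned with knowledge of the target. For the Poisson, the exponential and all other infinitely divisible families on the half line, the lower bound has the same coefficient $\overline v/\underline v^2$, up to an absolute constant. It applies to the error at the observed positions, and to the Frobenius error when a constant fraction of the entries is observed. For Poisson log-means in $[-\alpha,\alpha]$, the best regularizer therefore has coefficient $e^{3\alpha}$, while the minimax coefficient is $e^{\alpha}$. Binary data also show a gap exponential in $\alpha$. In both cases a different convex loss attains the minimax rate.

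## 1 Introduction

Matrix completion with counts, binary responses or waiting times is usually treated by regularized maximum likelihood. Gunasekar, Ravikumar and Ghosh [1] gave this method a general form, with any natural exponential family and any decomposable norm. Their bound is proportional to the squared size of the noise divided by the square of a curvature constant. For the nuclear norm, Lafond [2] obtained an upper bound governed by $\overline v/\underline v^2$ and a minimax lower bound governed by $1/\overline v$. The ratio of these coefficients can be exponential in the range of the entries. Our *first question* is whether the estimator really pays $\overline v/\underline v^2$.

The framework of [1] leaves the regularizer free, and one might hope to use that freedom to penalize noisy regions more than quiet ones. Our *second question* is whether any convex regularizer, with any tuning, improves the coefficient. Our *third question* is how the best such estimator compares with the best of all estimators.

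Recent progress has been on upper bounds. Liu and Weng [3] remove logarithmic factors for additive noise. Lee et al. [4] give a two-stage estimator whose bound has only one inverse power of the curvature, and compare it with upper bounds for penalized likelihood.

Lower bounds for whole classes of penalties are known for least squares. Zhang, Wainwright and Jordan [5] treat separable penalties under a specially constructed design. Celentano and Montanari [6] and Tan, Yang and Rush [7] treat symmetric or separable convex penalties in proportional asymptotics. The closest idea is due to Bellec [8], who treats seminorms and allows data-driven tuning: noise forces the penalty to be large, and a large penalty forces bias. We need this mechanism without homogeneity, symmetry or separability, and with a noise law that changes with the target.

Our main contribution is such a lower bound (Theorem 1). It evaluates the noise variance at one parameter value and the curvature at another. For infinitely divisible families on the half line, it shows that no convex regularizer improves the coefficient $\overline v/\underline v^2$. A variant answers the first question for every family (Theorem 2). Standard arguments supply matching upper bounds and the minimax benchmark (Theorem 3).

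### 1.1 Notations and Preliminaries

We write $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ for the Frobenius, nuclear, spectral and entrywise maximum norms. For a set $E$ of indices, $\mathbf 1_E$ is its indicator matrix, $\mathcal P_E$ sets the entries outside $E$ to zero, and $Z(E)=\sum_{ij\in E}Z_{ij}$. Scalar functions act on matrices entrywise.

The law $P_\theta$ has density $e^{\theta x-G(\theta)}$ with respect to a nondegenerate measure on $\mathbb R$. Its mean is $g=G'$ and its variance is $v=G''$. Fix a compact interval $I$ of length $a>0$ in the interior of the natural parameter space, and put
$$\underline v=\min_I v,\qquad \overline v=\max_I v,\qquad v_3=\max_I|G'''|.$$
The letters $c,C$ denote positive absolute constants. The threshold $C_*$ may depend on the family, on $I$, and on the points $\theta_0,\theta_1$ below, but not on the dimensions, rank or regularizer.

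**Definition 1 (Convex order defect).** For $\theta_0,\theta_1\in I$, let
$$\tau(\theta_0,\theta_1)=\inf\big\|\,\mathbb E[Y-g(\theta_0)\mid Y']-(Y'-g(\theta_1))\,\big\|_{L^2},$$
where the infimum is over couplings of $Y\sim P_{\theta_0}$ and $Y'\sim P_{\theta_1}$.

This is a barycentric transport cost in the sense of Gozlan et al. [9]. It vanishes if the noise at $\theta_0$ is a mean-preserving spread of the noise at $\theta_1$.

## 2 The Observation Model

Let $2\le m\le n$. The target $\Theta^*$ belongs to
$$\mathcal S_r=\{\Theta\in I^{m\times n}:\operatorname{rk}\Theta\le r\}.$$
The spikiness constraint of [1] corresponds to $I=[-\alpha,\alpha]$ with $\alpha=\alpha^*/\sqrt{mn}$. The entries $X_{ij}\sim P_{\Theta^*_{ij}}$ are independent.

Each index belongs to $\Omega$ with probability $p\in(0,1]$, independently of the others and of $X$. This differs from [1], where indices are drawn with replacement. We observe $(\Omega,\mathcal P_\Omega X)$ and write $N=pmn$. The two errors of interest are
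$$\operatorname{err}_F=\frac{\|\widehat\Theta-\Theta^*\|_F^2}{mn},\qquad \operatorname{err}_\Omega=\frac{\|\mathcal P_\Omega(\widehat\Theta-\Theta^*)\|_F^2}{N}.$$
They satisfy $\operatorname{err}_F\ge p\operatorname{err}_\Omega$.

### 2.1 Applications

We call the five examples of [1] the *standard families*.

- **Gaussian:** $v$ is constant.
- **Bernoulli** and **binomial** with $n_0$ trials: $v(\theta)=n_0e^\theta/(1+e^\theta)^2$.
- **Poisson:** $v(\theta)=e^\theta$.
- **Exponential:** $v(\theta)=\theta^{-2}$ for $\theta<0$.

### 2.2 Log-likelihood and Pearson loss

Up to an additive constant, the negative log-likelihood is
$$\mathcal L(\Theta)=\sum_{ij\in\Omega}\big[G(\Theta_{ij})-X_{ij}\Theta_{ij}\big].$$
For comparison we use the *Pearson loss* $\ell_P$, defined by
$$\partial_\theta\ell_P(\theta,x)=\frac{g(\theta)-x}{\sqrt{v(\theta)}}.$$
Its derivative at the true parameter has variance one. For Poisson data this is the weighted score loss that Jia, Xie and Xu [10] introduced for sparse regression. For binary data it is the exponential loss used in boosting.

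### 2.3 Discussion and open directions

Our lower bound does not cover regularizers whose shape is fitted to the observed values, nonconvex constraints such as rank, or estimates corrected in a second stage. For Bernoulli data we prove an exponential gap but do not determine its size. The best coefficient lies between $\alpha e^{3\alpha/2}$ and $e^{2\alpha}$. Whether the term $\tau$ in Theorem 1 is necessary remains open.

## 3 Main Result and Consequences

Our only assumption on the regularizer is weaker than convexity.

**Assumption 1.** The function $\mathcal R:I^{m\times n}\to\mathbb R\cup\{+\infty\}$ has convex sublevel sets. It may depend on $\Omega$ and on all parameters of the problem, but not on $X$ or $\Theta^*$.

### 3.1 Regularized likelihood estimators

**Definition 2.** A *regularized likelihood estimator* is a measurable function $\widehat\Theta\in I^{m\times n}$ of $(\Omega,\mathcal P_\Omega X,\Theta^*)$ such that, for some $\mathcal R$ satisfying Assumption 1,
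$$\mathcal L(\widehat\Theta)\le\mathcal L(\Theta)\quad\text{for all }\Theta\in I^{m\times n}\text{ with }\mathcal R(\Theta)\le\mathcal R(\widehat\Theta).\tag{1}$$

This includes every minimizer of $\mathcal L+\lambda\mathcal R$ with $\lambda\ge0$, and every minimizer of $\mathcal L$ subject to $\mathcal R\le t$. The choice of $\lambda$ or $t$, and the choice among minimizers, may use both the data and the true target. In particular, cross-validation is covered.

### 3.2 Main Results

**Theorem 1 (Every regularizer).** Let $\theta_0\ne\theta_1$ belong to $I$, let $r\ge2$, and suppose $N\ge C_*rn$. For every regularized likelihood estimator there is $\Theta^*\in\mathcal S_r$, with entries in $\{\theta_0,\theta_1\}$, such that with probability at least $0.9$,
$$\operatorname{err}_\Omega\ \ge\ c\,\frac{v(\theta_0)}{\Big(v(\theta_1)+\dfrac{\tau(\theta_0,\theta_1)}{|\theta_1-\theta_0|}\Big)^2}\cdot\frac{rn}{N}.$$

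For estimators whose error is approximately of low rank, the term $\tau$ disappears, and the Frobenius bound loses no factor of $p$.

**Theorem 2 (Errors in the low-rank cone).** Let $r\ge2$, $N\ge C_*rn$, $pn\ge C_*\log^3n$ and $\overline v/\underline v^2\ge Ca^2$. For every regularized likelihood estimator there is $\Theta^*\in\mathcal S_r$ such that with probability at least $0.9$,
$$\|\widehat\Theta-\Theta^*\|_*>6\sqrt r\,\|\widehat\Theta-\Theta^*\|_F\qquad\text{or}\qquad \operatorname{err}_F\ge c\,\frac{\overline v}{\underline v^2}\,\frac{rn}N.$$
The first alternative never occurs for the nuclear norm penalty with $\lambda\ge2\|\mathcal P_\Omega(X-g(\Theta^*))\|_2$, which is the tuning condition of [1].

**Theorem 3 (Benchmarks).** Suppose $pn\ge C_*\log^3n$, and let $C_0$ be a large absolute constant. Minimizers below are taken over $I^{m\times n}$.

(a) For every $\Theta^*\in\mathcal S_r$, with probability at least $0.9$, any minimizer of $\mathcal L(\Theta)+C_0\sqrt{\overline vpn}\,\|\Theta\|_*$ satisfies
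$$\operatorname{err}_F+\operatorname{err}_\Omega\le C\Big(\frac{\overline v}{\underline v^2}+a^2\Big)\frac{rn}N.$$

(b) For the standard families and every $\Theta^*\in\mathcal S_r$, with probability at least $0.9$, any minimizer of $\sum_{ij\in\Omega}\ell_P(\Theta_{ij},X_{ij})+C_0\sqrt{pn}\,\|\Theta\|_*$ satisfies
$$\operatorname{err}_F+\operatorname{err}_\Omega\le C\Big(\frac1{\underline v}+a^2\Big)\frac{rn}N.$$

(c) If $r\ge2$ and $N\ge C_*rn$, every function of the data has, at some $\Theta^*\in\mathcal S_r$, error $\operatorname{err}_F\ge c\,rn/(\underline vN)$ with probability at least $0.9$.

### 3.3 Corollary

Say that a class of estimators has *coefficient* $A$ if each member has error at least $cA\,rn/N$ at some target, and one member has error at most $CA\,rn/N$ at every target. Both statements are required with probability at least $0.9$.

**Corollary 1.** Let $r\ge2$, $N\ge C_*rn$ and $pn\ge C_*\log^3n$. Suppose the laws $P_\theta$ are infinitely divisible and supported on $[0,\infty)$. Then Theorem 1 gives the lower bound $c(\overline v/\underline v^2)\,rn/N$. If also $\overline v/\underline v^2\ge a^2$, the regularized likelihood estimators have coefficient $\overline v/\underline v^2$ for $\operatorname{err}_\Omega$, and the nuclear norm attains it.

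For $p\ge1/2$, $\alpha\ge1$ and $0<\varepsilon\le1/2$, the coefficients for $\operatorname{err}_F$ in three standard families are as follows.

| Family | $I$ | Regularized likelihood | All functions of the data |
|---|---|---|---|
| Poisson | $[-\alpha,\alpha]$ | $e^{3\alpha}$ | $e^{\alpha}$ |
| Exponential | $[-1,-\varepsilon]$ | $\varepsilon^{-2}$ | $1$ |
| Bernoulli | $[-\alpha,\alpha]$ | between $\alpha e^{3\alpha/2}$ and $e^{2\alpha}$ | $e^\alpha$ |

**Remark 1.** In the Poisson and Bernoulli rows, every threshold in the proofs is bounded by a polynomial in quantities of size $e^{O(\alpha)}$. Hence $C_*=e^{O(\alpha)}$. Take $m=n$, $p=1/2$, $r=2$, and let $\alpha$ be a small multiple of $\log n$. Then every convex regularizer misses the minimax error by a power of $n$.

**Remark 2.** The factor $p$ lost in passing from $\operatorname{err}_\Omega$ to $\operatorname{err}_F$ cannot be avoided in this generality. Let $\mathcal R(\Theta)$ be the smallest nuclear norm of a matrix in $I^{m\times n}$ that agrees with $\Theta$ on $\Omega$. This convex regularizer leaves the unobserved entries free. For a standard family, one minimizer equals the estimator of Theorem 3(a) on $\Omega$ and that of Theorem 3(b) elsewhere. With probability at least $0.8$, it has
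$$\operatorname{err}_F\le C\big(p\,\overline v/\underline v^2+1/\underline v+a^2\big)\,rn/N.$$

## 4 Proof

The probabilistic lemmas are proved in the appendix.

### 4.1 Proof of Theorem 1

There are two steps.

- We couple many data sets. Each has a signal in its own strip of rows, and this signal is correlated with the noise that all the other data sets contain in that strip.
- We compare two of the resulting estimates. The one with the larger value of $\mathcal R$ is allowed to move toward the other. If both were accurate, this move would improve its likelihood, contradicting (1).

Replacing $(X,\theta)$ by $(-X,-\theta)$ if necessary, assume $d=\theta_1-\theta_0>0$. Put
$$b^2=v(\theta_0),\qquad \mu=v(\theta_1),\qquad \tau=\tau(\theta_0,\theta_1),\qquad \kappa=b^{-4}\,\mathbb E_{\theta_0}(Y-g(\theta_0))^4\ge1.$$

**The partition.** Let $J$ be the smallest positive integer with
$$\sqrt J\ge\frac{400\sqrt{\overline v}+10d\,\overline v}{d\mu},\tag{2}$$
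and set
$$K=150J^3,\qquad q=r-1,\qquad s=\lceil\kappa/p\rceil,\qquad h=\Big\lfloor\frac m{Kqs}\Big\rfloor.$$
Divide the first $Kqhs$ rows into $K$ *strips* $A_1,\dots,A_K$, regarded as sets of entries. Divide each strip into $q$ bands of $hs$ rows. A *cell* is the intersection of a band with a column. Divide each cell into $h$ *blocks* of $s$ entries.

A strip has $M=qn$ cells and $N_1=Mhsp$ expected observations. Since $\kappa\le sp\le2\kappa$, we have $h\ge\lfloor N/(2\kappa Krn)\rfloor$. Also $M\ge n\ge N/n$. For large $C_*$ it follows that
$$N\le2KN_1,\qquad M\ge2\cdot10^6\,\frac{\overline v}{b^2},\qquad \sqrt h\ge\max\Big\{\frac{b^2}{d^2\mu^2},\ \frac{b(\overline v+dv_3)}{d\mu^2}\Big\}.\tag{3}$$

**The coupling.** Draw one set $\Omega$, shared by all the data sets. In each cell, independently, do the following.

1. For each block $B$, draw independent vectors $U_B,U'_B\sim P_{\theta_0}^{\otimes B}$. Call $U_B^+$ the one with the larger sum over $B\cap\Omega$, and $U_B^-$ the other. In a tie, take $U_B^+=U_B$.
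2. Independently draw a uniform ordering of the blocks and two independent variables $T,T'\sim\operatorname{Bin}(h,1/2)$.
3. Let $Y$ equal $U_B^+$ on the first $T$ blocks and $U_B^-$ on the rest. Define $X^0$ in the same way using $T'$.
4. Mark the cell if $T'>h/2$.

Outside the strips, give $X^0$ independent $P_{\theta_0}$ entries. Fix a coupling in Definition 1 with discrepancy at most $\tau+d\mu$. At each entry of the strips, independently draw $Y'_{ij}$ from its conditional law given $Y_{ij}$ under this coupling.

Let $E_k$ be the union of the marked cells in $A_k$. Define
$$\Theta^k_{ij}=\begin{cases}\theta_1,&ij\in E_k,\\ \theta_0,&ij\notin E_k,\end{cases}\qquad X^k_{ij}=\begin{cases}Y'_{ij},&ij\in E_k,\\ Y_{ij},&ij\in A_k\setminus E_k,\\ X^0_{ij},&ij\notin A_k.\end{cases}$$
The matrix $\Theta^k$ has at most $q+1$ distinct rows, so $\Theta^k\in\mathcal S_r$.

Let $\widehat\Theta^k$ be the estimator evaluated at $(\Omega,\mathcal P_\Omega X^k,\Theta^k)$. Write
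$$\Delta^k=\mathcal P_\Omega(\widehat\Theta^k-\Theta^k),\qquad \xi=\mathcal P_\Omega(X^0-g(\theta_0)),\qquad \xi^k=\mathcal P_\Omega(X^k-g(\Theta^k)).$$
The difference $\eta^k=\xi-\xi^k$ is supported on $\Omega\cap A_k$.

**Lemma 1.** Given $E_k$, the pair $(\Omega,X^k)$ follows the observation model with target $\Theta^k$. Moreover, with probability at least $0.96$,
$$\xi(E_k)\ge\tfrac1{12}b\sqrt{MN_1},\qquad|\xi^k(E_k)|\le\tfrac1{24}b\sqrt{MN_1},\tag{4}$$
$$|\Omega\cap A_k|\le100N_1,\qquad\|\eta^k\|_F\le20\sqrt{\overline vN_1},\qquad\|\xi\|_F\le15\sqrt{\overline vKN_1}.\tag{5}$$

An estimator may fit its own noise heavily. The next lemma says that it then fits the common noise $\xi$ by almost the same amount. This is the only place where $\tau$ enters.

**Lemma 2.** Let $H=\mu+\tau/d$. With probability at least $0.99$,
$$|\langle\eta^k,\Delta^k\rangle|\le30\,dH\sqrt{N_1}\,\|\Delta^k\|_F.$$

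The comparison step is deterministic.

**Lemma 3.** Let $H\ge\mu$ and $\rho=b\sqrt M/(1100H)$. Call $k$ *good* if (4) and (5) hold and
$$\|\Delta^k\|_F\le\rho,\qquad|\langle\eta^k,\Delta^k\rangle|\le30\,dH\sqrt{N_1}\,\rho.\tag{6}$$
Then fewer than $K/50$ indices are good.

*Proof.* Suppose at least $K/50=3J^3$ indices are good. By (5) and (6), their numbers $\langle\xi,\Delta^k\rangle$ lie in an interval of length $30\sqrt{\overline vKN_1}\,\rho$. Cut it into $J^2$ equal pieces, and choose $3J$ good indices in one piece. Since $30\sqrt{150}<380$, any two of them satisfy
$$|\langle\xi,\Delta^k-\Delta^l\rangle|\le380\sqrt{\overline vN_1/J}\;\rho.\tag{7}$$

For each good $k$, fewer than $J$ strips $A_l$ have $\|\mathcal P_{A_l}\Delta^k\|_F>\rho/\sqrt J$. This excludes fewer than $3J^2\le\binom{3J}2$ pairs of the chosen indices. Hence some pair $k\ne l$ satisfies (7) and
$$\|\mathcal P_{A_l}\Delta^k\|_F\le\rho/\sqrt J,\qquad\|\mathcal P_{A_k}\Delta^l\|_F\le\rho/\sqrt J.\tag{8}$$

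The two data sets share $\Omega$, so they share $\mathcal R$. Name the pair so that $\mathcal R(\widehat\Theta^l)\le\mathcal R(\widehat\Theta^k)$. By Assumption 1, the segment from $\widehat\Theta^k$ to $\widehat\Theta^l$ is feasible in (1) for data set $k$.

Put $Q=\mathcal P_\Omega(g(\widehat\Theta^k)-g(\Theta^k))$. The gradient of that data set's loss at $\widehat\Theta^k$ is $Q-\xi^k$, so
$$\big\langle Q-\xi^k,\ d(\mathbf 1_{E_l}-\mathbf 1_{E_k})+\Delta^l-\Delta^k\big\rangle\ge0.$$
Since $\xi^k(E_l)=\xi(E_l)$, (4) gives
$$\tfrac1{24}db\sqrt{MN_1}\le d|Q(E_k)|+d|Q(E_l)|+\langle Q,\Delta^l-\Delta^k\rangle+\langle\xi^k,\Delta^k-\Delta^l\rangle.\tag{9}$$

We bound the four terms. On $E_k$ the target equals $\theta_1$. Taylor's formula, Cauchy–Schwarz and (5) give
$$|Q(E_k)|\le10\mu\sqrt{N_1}\,\rho+v_3\rho^2.$$
Everywhere, $|Q_{ij}|\le\overline v|\Delta^k_{ij}|$ and $Q_{ij}\Delta^k_{ij}\ge0$. With (5) and (8), this gives
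$$|Q(E_l)|\le10\,\overline v\sqrt{N_1/J}\;\rho,\qquad\langle Q,\Delta^l-\Delta^k\rangle\le\overline v\rho^2.$$
Finally, (5)–(8) give
$$\begin{aligned}\langle\xi^k,\Delta^k-\Delta^l\rangle&=\langle\xi,\Delta^k-\Delta^l\rangle-\langle\eta^k,\Delta^k\rangle+\langle\eta^k,\mathcal P_{A_k}\Delta^l\rangle\\&\le\big(400\sqrt{\overline v/J}+30dH\big)\sqrt{N_1}\,\rho.\end{aligned}$$

The right side of (9) is therefore at most
$$\sqrt{N_1}\,\rho\left[10d\mu+30dH+\frac{400\sqrt{\overline v}+10d\,\overline v}{\sqrt J}+(\overline v+dv_3)\frac{\rho}{\sqrt{N_1}}\right].$$
We have $\rho/\sqrt{N_1}\le b/(\mu\sqrt h)$. By (2) and (3), each of the last two terms in the bracket is at most $d\mu$. The whole expression is at most
$$42\,dH\sqrt{N_1}\,\rho=\tfrac{42}{1100}\,db\sqrt{MN_1}<\tfrac1{24}\,db\sqrt{MN_1},$$
which contradicts (9). ∎

**Completing the proof of Theorem 1.** Take $H=\mu+\tau/d$. By Lemma 3, some fixed $k$ is good with probability less than $0.02$. Lemmas 1 and 2 then give
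$$\mathbb P(\|\Delta^k\|_F\le\rho)\le0.02+0.04+0.01<0.1.$$
The same bound holds conditionally on at least one value of $E_k$. Let $\Theta^*$ be the corresponding matrix. By the first assertion of Lemma 1, at this target
$$\operatorname{err}_\Omega>\frac{\rho^2}N=\frac{b^2(r-1)n}{1100^2H^2N}$$
with probability at least $0.9$. Since $r-1\ge r/2$, the theorem follows. ∎

### 4.2 Proof of Corollary 1

For an infinitely divisible family on $[0,\infty)$, take $\theta_0=\max I$ and $\theta_1=\min I$. By the Lévy–Khintchine formula for such laws,
$$G(\theta_0+z)-G(\theta_0)=\beta z+\int_0^\infty(e^{zx}-1)\,\nu(dx)\qquad(z\le0).$$
For $\theta\le\theta_0$, the law $P_\theta$ therefore has the same drift $\beta$ and the Lévy measure $e^{(\theta-\theta_0)x}\nu(dx)$. This measure increases with $\theta$. Thus $v(\theta_0)=\overline v$ and $v(\theta_1)=\underline v$.

Moreover, $Y\sim P_{\theta_0}$ can be written as $Y'\sim P_{\theta_1}$ plus an independent variable. This coupling gives $\tau=0$. Theorem 1 and Theorem 3(a) prove the first assertions.

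For Bernoulli data, take $\theta_1=-\alpha$ and $\theta_0=\log\alpha-\alpha/2\in[-\alpha/2,0]$. Let $\pi_i=g(\theta_i)$. Under the coupling with $Y\ge Y'$,
$$\mathbb E[Y-\pi_0\mid Y']-(Y'-\pi_1)=-\frac{\pi_0-\pi_1}{1-\pi_1}\,(Y'-\pi_1).$$
Hence $\tau\le\pi_0\sqrt{v(\theta_1)}\le\alpha e^{-\alpha}$. Also
$$v(\theta_0)\ge\tfrac14\alpha e^{-\alpha/2},\qquad v(\theta_1)\le e^{-\alpha},\qquad|\theta_1-\theta_0|\ge\alpha/2.$$
The fraction in Theorem 1 is therefore at least $\alpha e^{3\alpha/2}/36$.

In all three rows of the table, $a^2\le C/\underline v$. The table now follows from Theorem 3 and $\operatorname{err}_F\ge\operatorname{err}_\Omega/2$. ∎

### 4.3 Proof of Theorem 2

We use two standard estimates.

**Lemma 4.** Let $Z$ have independent centered entries with $\mathbb EZ_{ij}^2\le p\sigma^2$ and $\mathbb Ee^{|Z_{ij}|/L}\le2$. Then
$$\mathbb E\|Z\|_2\le C\big(\sigma\sqrt{pn}+L\log^{3/2}n\big).$$

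Since $I$ is compact and interior, one $L$ works for the centered observations and the Pearson scores at all $\theta\in I$. When $pn\ge C_*\log^3n$, the first term dominates in each application below.

**Lemma 5.** Suppose $pn\ge\log^3n$. Let $\chi_{ij}$ be independent Bernoulli variables with means at most $p$, and fix $t>0$. With probability at least $0.99$, every $D$ with $\|D\|_{\max}\le a$ and $\|D\|_*\le t$ satisfies
$$\Big|\sum_{ij}(\chi_{ij}-\mathbb E\chi_{ij})D_{ij}^2\Big|\le Cat\sqrt{pn}.$$

Choose distinct $\theta_0,\theta_1$ with $v(\theta_0)=\overline v$ and $v(\theta_1)=\underline v$. Use the construction of Section 4.1 with $H=\mu$, and fix $k$ that is good with probability less than $0.02$. Put $D=\widehat\Theta^k-\Theta^k$ and consider the event
$$\mathcal F=\Big\{\|D\|_*\le6\sqrt r\,\|D\|_F,\quad\|D\|_F\le\frac{\rho}{2\sqrt p}\Big\}.$$

On $\mathcal F$ we have $\|D\|_*\le t:=3\rho\sqrt{r/p}$. Apply Lemma 5 with $\chi=\mathbf 1_\Omega$. On $\mathcal F$, outside an event of probability $0.01$,
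$$\|\Delta^k\|_F^2\le\rho^2/4+Ca\sqrt{rn}\,\rho\le\rho^2.$$
The last step uses the hypothesis that $\overline v/\underline v^2$ is a large multiple of $a^2$.

Apply Lemma 4 to $\xi$, and to $\xi^k$ given $E_k$. By Markov's inequality, $\|\eta^k\|_2\le C\sqrt{\overline vpn}$ outside an event of probability $0.01$. On $\mathcal F$ this gives
$$|\langle\eta^k,\Delta^k\rangle|=|\langle\eta^k,D\rangle|\le C\sqrt{\overline vrn}\,\rho\le30\,d\mu\sqrt{N_1}\,\rho$$
for large $C_*$, because $N_1\ge hrn/2$.

Thus (6) holds on $\mathcal F$ outside these two events, and Lemma 1 yields
$$\mathbb P(\mathcal F)\le0.02+0.04+0.02<0.1.$$
Conditioning on a suitable value of $E_k$ proves the dichotomy. The assertion about the nuclear norm follows from (10) below. ∎

### 4.4 Proof of Theorem 3

Parts (a) and (b) follow the restricted strong convexity argument of Negahban and Wainwright [11].

**Properties of the losses.** Each loss $\ell$ is convex in $\theta$. At the true parameter, its derivative is centered and has variance at most $\sigma^2$. Furthermore, $\min_I\ell''(\cdot,X_{ij})\ge\gamma$ with probability at least $1/2$.

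For the likelihood, these properties hold with $(\sigma^2,\gamma)=(\overline v,\underline v)$. For the Pearson loss they hold with $(\sigma^2,\gamma)=(1,\sqrt{\underline v}/2)$, by the following calculations.

- Gaussian: $\ell_P''=\sqrt v$.
- Poisson: $\ell_P''=(e^{\theta/2}+xe^{-\theta/2})/2\ge\sqrt{v(\theta)}/2$.
- Bernoulli and binomial: $\ell_P''=\big((n_0-x)e^{\theta/2}+xe^{-\theta/2}\big)/(2\sqrt{n_0})\ge\sqrt{v(\theta)}/2$.
- Exponential: $\ell_P''=x\ge0$, and $\mathbb P(X_{ij}\ge\sqrt{\underline v}/2)\ge e^{-1/2}$.

**Parts (a) and (b).** Let $\lambda=C_0\sigma\sqrt{pn}$. By Lemma 4, $\lambda\ge2\|\mathcal P_\Omega\ell'(\Theta^*,X)\|_2$ with probability at least $0.99$. Work on this event.

Let $\chi_{ij}$ indicate that $ij\in\Omega$ and $\min_I\ell''(\cdot,X_{ij})\ge\gamma$. These variables are independent, with means in $[p/2,p]$.

Write $D=\widehat\Theta-\Theta^*=D'+D''$, where $D''$ is obtained by projecting $D$ onto the orthogonal complements of the column and row spaces of $\Theta^*$. Then
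$$\operatorname{rk}D'\le2r,\qquad\|D'\|_F\le\|D\|_F,\qquad\|\Theta^*+D''\|_*=\|\Theta^*\|_*+\|D''\|_*.$$
Comparing the objective at $\widehat\Theta$ and $\Theta^*$ gives
$$0\le\gamma\sum_{ij}\chi_{ij}D_{ij}^2\le\lambda\big(3\|D'\|_*-\|D''\|_*\big).\tag{10}$$
In particular, $\|D\|_*\le4\sqrt{2r}\,\|D\|_F\le6\sqrt r\,\|D\|_F$.

Set $u=C_1(\sigma/\gamma+a)\sqrt{rn/p}$, with $C_1$ a large absolute constant. Apply Lemma 5 with $t=6\sqrt r\,u$ to both $\chi$ and $\mathbf 1_\Omega$. With probability at least $0.98$, both deviations are at most $pu^2/4$.

Suppose $\|D\|_F>u$. The first deviation bound, applied to $uD/\|D\|_F$, gives $\sum\chi_{ij}D_{ij}^2\ge p\|D\|_F^2/4$. Then (10) gives
$$\|D\|_F\le\frac{12\sqrt{2r}\,\lambda}{p\gamma}\le u,$$
a contradiction. Hence $\|D\|_F\le u$. The second deviation bound gives $\|\mathcal P_\Omega D\|_F^2\le2pu^2$, which proves (a) and (b).

**Part (c).** Let $q=r-1$, $t=\lfloor m/q\rfloor$ and $\delta^2=1/(2pt\underline v)$. Let $\theta$ minimize $v$ on $I$. For large $C_*$ there is $\theta'\in I$ at distance $\delta$ from $\theta$, with $v\le2\underline v$ between them.

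Form $q$ bands of $t$ rows. Give each of the $qn$ resulting cells the value $\theta$ or $\theta'$ by an independent fair coin, and give the remaining entries the value $\theta$. This target lies in $\mathcal S_r$.

The two possible laws of a cell's data have Kullback–Leibler divergence at most $pt\underline v\delta^2=1/2$. By Pinsker's inequality, the Bayes test for a cell errs with probability at least $1/4$. These errors are independent across cells.

Given any estimator, guess each cell by rounding its estimated average to $\{\theta,\theta'\}$. The cells are independent under the posterior, so the number of wrong guesses stochastically dominates that of the Bayes tests. For large $C_*$, it is at least $qn/8$ with probability at least $0.9$. Each wrong guess costs at least $t\delta^2/4$ in squared Frobenius norm. Thus $\operatorname{err}_F\ge qn/(64\underline vN)$ with that probability under the prior, and hence at some fixed target. ∎

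## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

In each cell, the first $T$ blocks form a uniformly random subset of the blocks. This subset is independent of $\Omega$, $T'$ and all the pairs $(U_B,U'_B)$. Thus $Y$ selects one vector from each pair by an independent fair coin. Given $\Omega$ and the marks, its entries are therefore independent with law $P_{\theta_0}$. The same reasoning shows that $X^0$ has independent $P_{\theta_0}$ entries given $\Omega$.

The marks are independent of $\Omega$, and different cells are independent. Given $(\Omega,E_k)$, the pairs $(Y_{ij},Y'_{ij})$ in $A_k$ are therefore independent draws from the fixed coupling. They are also independent of $X^0$ outside $A_k$, whose law is unaffected by the conditioning. This proves the first assertion.

For a block $B$, let
$$Z=\Big|\sum_{ij\in B\cap\Omega}(U_B-U'_B)_{ij}\Big|.$$
Since $sp\ge\kappa$,
$$\mathbb EZ^2=2b^2sp,\qquad\mathbb EZ^4\le8\kappa b^4sp+12b^4(sp)^2\le20b^4(sp)^2.$$
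Hölder's inequality gives $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}$ for a random variable $V$. Hence
$$\mathbb EZ\ge b\sqrt{2sp/5},\qquad\mathbb E|2T'-h|\ge\sqrt{h/3}.$$

Given $T'$, the sum of $\xi$ over a cell has mean $(2T'-h)\,\mathbb EZ/2$. The cell's contribution to $\xi(E_k)$ therefore has mean
$$\tfrac14\,\mathbb EZ\;\mathbb E|2T'-h|\ge\tfrac1{11}b\sqrt{hsp}.$$
Its second moment is at most $b^2hsp$. Summing over the $M$ independent cells gives
$$\mathbb E\,\xi(E_k)\ge\tfrac1{11}b\sqrt{MN_1},\qquad\operatorname{Var}\xi(E_k)\le b^2N_1.$$
By the first assertion, $\xi^k(E_k)$ is centered with variance at most $\mu N_1$. Chebyshev's inequality and (3) show that (4) fails with probability at most
$$\frac{132^2}M+\frac{24^2\mu}{b^2M}\le0.01.$$

Finally,
$$\mathbb E|\Omega\cap A_k|=N_1,\qquad\mathbb E\|\eta^k\|_F^2\le4\overline vN_1,\qquad\mathbb E\|\xi\|_F^2\le2\overline vKN_1.$$
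By Markov's inequality, each part of (5) fails with probability at most $0.01$. ∎

### A.2 Proof of Lemma 2

Write $\eta^k=\eta'+\eta''$, where
$$\eta'=\mathcal P_{\Omega\cap A_k}(X^0-Y),\qquad\eta''=\mathcal P_{\Omega\cap E_k}\big[(Y-g(\theta_0))-(Y'-g(\theta_1))\big].$$

In each cell, $X^0$ and $Y$ make different choices on $|T-T'|$ blocks. These blocks are chosen independently of $\Omega$ and the pairs $(U_B,U'_B)$. Each contributes $2b^2sp$ to the expected squared norm. Since $\mathbb E|T-T'|\le\sqrt{h/2}$,
$$\mathbb E\|\eta'\|_F^2\le\sqrt2\,b^2N_1/\sqrt h.$$

Let $D=\Delta^k/\|\Delta^k\|_F$, with $D=0$ if $\Delta^k=0$. This matrix is a function of $(\Omega,E_k,X^k)$. Given these variables, the entries $\eta''_{ij}$ on $\Omega\cap E_k$ are independent. Their conditional means and variances have the form $\phi(Y'_{ij})$ and $w(Y'_{ij})$.

The choice of coupling gives $\mathbb E\phi(Y'_{ij})^2\le d^2H^2$, and Jensen's inequality gives $\mathbb Ew(Y'_{ij})^2\le\kappa b^4$. Splitting the conditional second moment into squared mean and variance, we obtain
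$$\begin{aligned}\mathbb E\langle\eta'',D\rangle^2&\le\mathbb E\sum_{ij\in\Omega\cap A_k}\phi(Y'_{ij})^2+\mathbb E\Big(\sum_{ij\in\Omega\cap A_k}w(Y'_{ij})^2\Big)^{1/2}\\&\le d^2H^2N_1+b^2\sqrt{\kappa N_1}.\end{aligned}$$
Since $N_1\ge\kappa h$, the last term is at most $b^2N_1/\sqrt h$. Combining the two parts and using (3),
$$\mathbb E\langle\eta^k,D\rangle^2\le2d^2H^2N_1+5b^2N_1/\sqrt h\le7d^2H^2N_1.$$
Markov's inequality finishes the proof, because $7/900<0.01$. ∎

### A.3 Proof of Lemma 4

We use the following bound of Bandeira and van Handel [12, Theorem 3.1]. For a fixed $m\times n$ matrix $(z_{ij})$ and independent standard normal variables $\gamma_{ij}$,
$$\mathbb E\|(z_{ij}\gamma_{ij})\|_2\le C\big(R+\|z\|_{\max}\sqrt{\log n}\big),$$
where $R$ is the largest Euclidean norm of a row or column of $z$.

Symmetrization and Jensen's inequality give $\mathbb E\|Z\|_2\le C\,\mathbb E\|(Z_{ij}\gamma_{ij})\|_2$. We apply the cited bound conditionally on $Z$.

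Put $u=4L\log n$. The inequality $x\mathbf 1\{x>u\}\le2Le^{x/L}e^{-u/(2L)}$ shows that the entries exceeding $u$ in absolute value have expected absolute sum at most $4L$. In particular, $\mathbb E\|Z\|_{\max}\le u+4L$.

Let $V$ be the sum of squares of the remaining entries in one row or column. Since $e^y\le1+2y$ on $[0,1]$,
$$\mathbb Ee^{V/u^2}\le e^{2pn\sigma^2/u^2}.$$
There are at most $2n$ rows and columns, so $\mathbb E\max V\le2pn\sigma^2+u^2\log(2n)$. Thus $\mathbb ER\le C(\sigma\sqrt{pn}+L\log^{3/2}n)$, which proves the lemma. ∎

### A.4 Proof of Lemma 5

The map $x\mapsto x^2$ is $2a$-Lipschitz on $[-a,a]$ and vanishes at zero. Let $\epsilon_{ij}$ be independent signs. Symmetrization and the contraction inequality [13, Lemma 6.3 and Theorem 4.12] bound the expected supremum by
$$8a\,\mathbb E\sup_{\|D\|_*\le t}\Big|\sum_{ij}\epsilon_{ij}\chi_{ij}D_{ij}\Big|=8at\,\mathbb E\|(\epsilon_{ij}\chi_{ij})\|_2.$$
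Lemma 4, with $\sigma=1$ and $L=2$, bounds this by $Cat\sqrt{pn}$. Markov's inequality gives the claim. ∎
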